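# A QP-Free Algorithm for Finite Minimax Problems: $O(\varepsilon^{-5/3})$ Linear Systems with 1/2-Hölder Hessians and No Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization of the maximum of finitely many smooth, possibly nonconvex, functions is considered. Under a linear independence assumption, Han, Jian, and Zhang proved that their QP-free algorithm has at least one stationary accumulation point. We give a different QP-free algorithm, of barrier type, which solves one linear system per iteration and needs no such assumption. For continuously differentiable data, bounded iterates, and bounded Hessian approximations, every accumulation point is stationary. If exact Hessians are used, they are locally Hölder continuous with exponent $1/2$, and a suitable level set is bounded, then the stationarity conditions are met to accuracy $\varepsilon$ after $O(\varepsilon^{-5/3})$ linear systems and evaluations. No deterministic method has a dimension-free evaluation bound with a better exponent for this smoothness. The best comparable bound known to us is $O(\varepsilon^{-7/4})$ trust-region subproblems, and it requires Lipschitz Hessians. For Lipschitz Hessians and known problem constants, a variant keeps our bound on linear systems and uses only $O(\varepsilon^{-3/2})$ evaluations.

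## 1. Introduction

This paper concerns the problem
$$\min_{x\in R^n}F(x),\qquad F(x)=\max_{j\in I}f_j(x),\qquad I=\{1,\dots,m\},\tag{1}$$
in which each $f_j:R^n\to R$ is continuously differentiable. Write $g_j=\nabla f_j$ and $I(x)=\{j\mid f_j(x)=F(x)\}$. The epigraph form of (1) is
$$\min_{x,s}\{s\mid s-f_j(x)\ge0,\ j\in I\}.\tag{2}$$
We call a pair $(x,\lambda)$ *$(\varepsilon,\mu)$-stationary* if
$$\lambda\ge0,\quad\sum_j\lambda_j=1,\quad\Big\|\sum_j\lambda_jg_j(x)\Big\|\le\varepsilon,\quad\sum_j\lambda_j[F(x)-f_j(x)]\le\mu.\tag{3}$$
These are the approximate KKT conditions of (2), and the usual choice is $\mu=\varepsilon$. A point $x$ is *stationary* if (3) holds for some $\lambda$ with $\varepsilon=\mu=0$.

Han, Jian, and Zhang [1] proposed an algorithm for (1) whose only subproblems are linear systems. They assume the following.

- (A1) At every point, the active gradients are linearly independent after any one of them is deleted.
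- (A2) The iterates are bounded.
- (A3) The Hessian approximations $H_k$ are bounded and uniformly positive definite.

Their main result [1, Theorem 11] is that the algorithm either stops at a stationary point or has at least one stationary accumulation point. It gives no rate. Our aim is to remove (A1), to cover all accumulation points, and above all to bound the number of linear systems needed to reach (3).

### 1.1. Related Work

The relevant results fall into three groups.

The first consists of QP-free methods, which go back to Panier, Tits, and Herskovits [2]. After [1], Jian, Ma, and Zhang [3] proved global and strong convergence of such a method for constrained minimax problems. These results are asymptotic.

The second treats (1) as a composite or saddle point problem. Cartis, Gould, and Toint obtain $O(\varepsilon^{-2})$ evaluations with convex nonsmooth subproblems [4]. The gradient descent-ascent method of [5] has the same order under strict complementarity. With Lipschitz Hessians, $O(\varepsilon^{-3/2})$ evaluations suffice [6]. However, each subproblem in [6] is then itself a nonconvex minimax problem with $n$ variables and $m$ functions, and the work of solving it is not counted.

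The third consists of Newton-type methods with inexpensive steps. For $m=1$, the order is $\varepsilon^{-(2+\nu)/(1+\nu)}$ when the Hessian is $\nu$-Hölder continuous [7]. The order $\varepsilon^{-3/2}$ extends to affine and convex conic constraints [8]. The recent preprint [9] transfers unconstrained rates to nonlinear inequalities under a regularity assumption on the active gradients. The closest work is that of Hinder and Ye [10]. They assume Lipschitz first and second derivatives and no constraint qualification, and their log barrier method finds an approximate Fritz John point with $O(\varepsilon^{-7/4})$ trust-region subproblems. Applied to (2) with $m$ fixed, it yields an $(\varepsilon,\varepsilon)$-stationary pair. To our knowledge, $7/4$ is the best published exponent for degenerate problems among methods built on linear systems or trust-region subproblems.

### 1.2. Derivation of the System of Linear Equations

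Let $\Psi(x,s)=s+\sum_j\psi(t_j)$, with $t_j=s-f_j(x)$, be a barrier function for (2), and put $\lambda_j=-\psi'(t_j)$. We compute a step $(d,z)$ for $(x,s)$ from
$$(H+\sigma E)d+\sum_j\lambda_j^+g_j(x)=0,\qquad\sum_j\lambda_j^+=1,\qquad\lambda_j^+=\lambda_j-w_jy_j,\tag{4}$$
where $y_j=z-g_j(x)^Td$ and $E$ is the identity matrix. Newton's method would take $w_j=\psi''(t_j)$. We take $w_j$ at least eight times larger.

The following informal argument explains this choice. Let the barrier parameter be of order $\varepsilon$, and suppose that a step of length $r$ should decrease $\Psi$ by about $\varepsilon r$. The curvature of the $f_j$ perturbs the slacks by amounts $\delta_j=O(r^2)$. This causes errors of the sizes $\sum w_j|y_j\delta_j|$ and $\sum w_j\delta_j^2$.

With Newton's weights, the term $\sum w_jy_j^2$ in the model may be cancelled by negative curvature of $H$. The first error can then be of order $r^3/\sqrt\varepsilon$, which limits $r$ to $\varepsilon^{3/4}$.

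With the larger weights, the model overestimates $\Psi$ by a multiple of $\sum w_jy_j^2$, whatever $H$ is. This surplus absorbs the first error. The second is of order $r^4/\varepsilon$ and allows $r\approx\varepsilon^{2/3}$. A short step no longer makes $\nabla\Psi$ of order $\varepsilon$, but it does give (3) with the multiplier $\lambda^+$. Lemma 4 makes this precise.

The other ingredients are borrowed. Inverse power and logarithmic barriers are classical [11], and adding a small logarithmic term for stability is an idea used in online learning [12]. The alternation between regularized Newton steps and negative curvature steps follows [13]. Negative curvature is extracted from a Cholesky factorization in the manner of [14]. The safeguard in Step 3 below is a spacer step in the sense of [15].

### 1.3. Properties of the Algorithm

The results below require neither linear independence nor strict complementarity.

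(i) Each iteration attempts one Cholesky factorization of order $n+1$ and solves one linear system. No smoothness constant or target accuracy is supplied to the algorithm.

(ii) If the iterates and the symmetric matrices $H_k$ are bounded, every accumulation point is stationary (Theorem 7).

(iii) With exact $1/2$-Hölder Hessians and the bounds in (A4) below, an $(\varepsilon,\varepsilon)$-stationary pair is found with $O(\varepsilon^{-5/3})$ linear systems. The bound does not involve $n$, and its leading term grows with $m$ only like $(\ln m)^{1/3}$ (Theorem 8). The exponent is optimal for this class (Proposition 10).

(iv) With Lipschitz Hessians and known constants in (A4), a variant keeps this bound and needs only the optimal number $O(\varepsilon^{-3/2})$ of evaluations (Proposition 9).

Unlike the algorithm of [1], ours has a barrier parameter, which it updates itself, and it decreases a barrier function rather than $F$.

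Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and sums over $j$ run through $I$. An *evaluation* is the computation of all $f_j$ and their required derivatives at one point.

## 2. Description of Algorithm

Let $p=2+\lceil\ln m\rceil$. For $\tau,t>0$, define
$$\phi_\tau(t)=\Big(\frac\tau t\Big)^p+\frac{\tau}{mt(1+t)},\qquad\psi_\tau(t)=\frac{\tau^p}{(p-1)t^{p-1}}+\frac\tau m\ln\Big(1+\frac1t\Big),$$
so that $\psi_\tau'=-\phi_\tau$. For $s>F(x)$, put
$$t_j=s-f_j(x),\quad\lambda_j=\phi_\tau(t_j),\quad\bar\lambda_j=\frac{\lambda_j}{\sum_i\lambda_i},\quad\Psi_\tau(x,s)=s+\sum_j\psi_\tau(t_j).$$
Set $\Psi_\tau(x,s)=+\infty$ if $s\le F(x)$. The pair $(x,s)$ is *admissible* for $\tau$ if $s>F(x)$ and $\sum_j\lambda_j\le2$.

Both $\phi_\tau$ and $\psi_\tau$ are positive, decreasing in $t$, and increasing in $\tau$. Hence an admissible pair satisfies $\Psi_\tau(x,s)>s>F(x)$. Moreover, reducing $\tau$ preserves admissibility and decreases $\Psi_\tau$.

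**Lemma 1.**

(i) *If $|h|\le t/(4p)$, then*
$$\psi_\tau(t+h)\le\psi_\tau(t)-\phi_\tau(t)h+p\,\phi_\tau(t)h^2/t.$$

(ii) *At an admissible pair,*
$$t_j\ge\frac\tau2,\qquad\lambda_jt_j\ge\frac{\tau}{m(1+t_j)},\qquad\sum_j\lambda_jt_j\le7\tau.$$

(iii) *At $s=F(x)+3\tau$, one has $\sum_j\lambda_j<1$ and*
$$\Psi_\tau(x,s)\le F(x)+4\tau+\tau\ln(1+1/\tau).$$

(iv) *If $s>F(x)$ and $\sum_j\lambda_j>2$, finitely many scalar bisections give $s'>s$ such that $(x,s')$ is admissible and $\Psi_\tau(x,s')\le\Psi_\tau(x,s)$.*

*Proof.* (i) Since $p\ge2$, the function $u^p\phi_\tau(u)$ is nondecreasing. Thus $\psi_\tau''(u)\le p\phi_\tau(u)/u$. For $u$ between $t$ and $t+h$, we have $u\ge7t/8$ and
$$\phi_\tau(u)\le(1-1/(4p))^{-p}\phi_\tau(t)\le\tfrac43\phi_\tau(t).$$
Therefore $\psi_\tau''(u)\le2p\phi_\tau(t)/t$, and Taylor's formula gives (i).

(ii) The first inequality follows from $(\tau/t_j)^p\le2$, and the second from the definition of $\phi_\tau$. By Hölder's inequality and $m^{1/p}\le e$,
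$$\sum_j\lambda_jt_j\le\tau\sum_j(\tau/t_j)^{p-1}+\tau\le(2m^{1/p}+1)\tau\le7\tau.$$

(iii) Insert $t_j\ge3\tau$ and $m3^{-(p-1)}\le1/3$ in the definitions.

(iv) The sum $\sum_j\lambda_j$ is continuous and decreasing in $s$. By (iii), bisection on $[s,F(x)+3\tau]$ finds in finitely many steps a value $s'$ at which the sum lies in $[1,2]$. On $[s,s']$ we have $\partial\Psi_\tau/\partial s=1-\sum_j\lambda_j\le0$. □

Now let $(x,s)$ be admissible, let $H$ be symmetric, and let $\eta,r>0$ satisfy
$$32p\,\eta r\le\min_j\lambda_jt_j.\tag{5}$$
Put
$$\sigma=\eta/r,\qquad w_j=8p\lambda_j/t_j.$$
For $v=(d,z)\in R^{n+1}$, write $y_j=z-g_j(x)^Td$. Define a norm $N$ and a symmetric matrix $M$ by
$$N(v)^2=\sigma\|d\|^2+\sum_jw_jy_j^2,\qquad v^TMv=d^THd+N(v)^2.\tag{6}$$
Since $\nabla\Psi_\tau(x,s)^Tv=z-\sum_j\lambda_jy_j$, system (4) is the same as
$$\text{(LS)}\qquad Mv=-\nabla\Psi_\tau(x,s).$$

**Trial Step (TS)**

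*Step (i).* Attempt the Cholesky factorization of $M$. If it breaks down, go to Step (ii). Otherwise solve (LS). If $N(v)^2\le\eta r$, call the step *short* and return $(x+d,\lambda^+)$, with $\lambda^+$ as in (4). If $N(v)^2>\eta r$, go to Step (iii).

*Step (ii).* The first nonpositive pivot belongs to a leading block $\begin{pmatrix}M_1&b\\b^T&a\end{pmatrix}$ of $M$. Here $M_1$ is positive definite or empty, and $a\le b^TM_1^{-1}b$. Set $v=\pm(-M_1^{-1}b,1,0,\dots,0)$, so that $v^TMv\le0$. Choose the sign so that $\nabla\Psi_\tau(x,s)^Tv\le0$.

*Step (iii).* Multiply $v$ by a positive number so that $N(v)^2=\eta r$. Call the step *long* and return $(x+d,s^+)$, where
$$\rho_j=f_j(x+d)-f_j(x)-g_j(x)^Td,\qquad\bar\rho=\sum_j\bar\lambda_j\rho_j,\qquad s^+=s+z+\bar\rho.\tag{7}$$

For both short and long steps, $N(v)^2\le\eta r$ and hence $\|d\|\le r$.

**Algorithm B.** Parameter: $\beta\in(0,2]$, with standard value $\beta=1$. We always write $\tau_k=\eta_k^\beta/12$ and $\Psi_k=\Psi_{\tau_k}(x^k,s_k)$. The iterations are grouped into consecutive blocks, and a block that begins with iteration $k$ has $\lceil\eta_k^{-1/4}\rceil$ iterations.

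*Step 0 (initialization).* Choose $x^0$. Set $\eta_0=R_0=1$, $s_0=F(x^0)+3\tau_0$, and $k=0$.

*Step 1 (linear system).* Compute $t_j$ and $\lambda_j$ at $(x^k,s_k)$ with $\tau=\tau_k$, choose a symmetric matrix $H_k$, and set
$$r_k=\min\Big\{R_k,\ \sqrt{\eta_k},\ \frac{\min_j\lambda_jt_j}{32p\eta_k}\Big\}.\tag{8}$$
Run TS with $H_k,\eta_k,r_k$.

*Step 2 (update).* Those of $x,s,\eta,R$ that are not mentioned keep their values.

- (a) *Output.* If the step is short and $(x^k+d,\lambda^+)$ is $(2\eta_k,\eta_k^\beta)$-stationary, output this pair and set $\eta_{k+1}=\eta_k/2$.
- (b) *Success.* If the step is long and $\Psi_{\tau_k}(x^k+d,s^+)\le\Psi_k-\eta_kr_k/8$, set $(x^{k+1},s_{k+1})=(x^k+d,s^+)$. If necessary, raise $s_{k+1}$ by Lemma 1(iv).
- (c) *Failure.* Otherwise set $R_{k+1}=r_k/2$.

*Step 3 (safeguard).* If iteration $k$ ends a block of length $K$, put $u^0=x^{k+1}$ and compute
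$$u^{i+1}=u^i-\frac1Kg_{j_i}(u^i),\qquad j_i\in I(u^i),\quad0\le i<K.\tag{9}$$
Let $u$ minimize $F$ among $u^0,\dots,u^K$. Replace $(x^{k+1},s_{k+1})$ by $(u,F(u)+3\tau_{k+1})$ if this decreases $\Psi_{\tau_{k+1}}$.

*Step 4.* Increase $k$ by one and return to Step 1.

*Remark 2.* Step 3 solves no linear system. The first $k$ iterations use at most $k$ linear systems and $2k+1$ evaluations.

**Lemma 3.** *Every pair $(x^k,s_k)$ is admissible for $\tau_k$, the sequence $\{\Psi_k\}$ is nonincreasing, and*
$$x^k\in\Omega:=\{x\mid F(x)\le F(x^0)+1\}.$$

*Proof.* The first two statements follow by induction from Lemma 1(iii), (iv) and the monotonicity in $\tau$. Lemma 1(iii) with $\tau_0=1/12$ gives $F(x^k)<\Psi_k\le\Psi_0\le F(x^0)+1$. □

The next lemma is the main estimate. For the data of TS, put $G_j(d)=g_j(x+d)-g_j(x)$ and
$$A=\max_{\|d\|\le r}\Big\|\sum_j\bar\lambda_jG_j(d)-Hd\Big\|,\qquad B=\max_{\|d\|\le r}\ \max_{i,j}\|G_i(d)-G_j(d)\|.$$

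**Lemma 4.** *Let $(x,s)$ be admissible, let (5) hold, and suppose that*
$$A\le\frac\eta{16},\qquad B^2r\le\frac{\eta\tau}{128p}.\tag{10}$$

(i) *A long step satisfies $\Psi_\tau(x+d,s^+)\le\Psi_\tau(x,s)-\eta r/8$.*

(ii) *A short step returns a $(2\eta,12\tau)$-stationary pair.*

*Proof.* Define $\rho_j,\bar\rho,s^+$ by (7) in both cases, and put $\delta_j=\rho_j-\bar\rho$. Then $\sum_j\lambda_j\delta_j=0$. From $\rho_j=\int_0^1G_j(\theta d)^Td\,d\theta$ we obtain
$$|\bar\rho-\tfrac12d^THd|\le Ar,\qquad|\delta_j|\le Br.\tag{11}$$
Admissibility, Lemma 1(ii), and (10) give
$$\sum_jw_j\le\frac{32p}\tau,\qquad\sum_jw_j\delta_j^2\le\frac{32pB^2r^2}\tau\le\frac{\eta r}4.\tag{12}$$
By (5), any number $h$ with $w_jh^2\le\eta r$ satisfies $|h|\le t_j/(16p)$. Hence
$$|y_j|\le\frac{t_j}{16p},\qquad|\delta_j|\le\frac{t_j}{16p}.\tag{13}$$
The new slacks therefore satisfy
$$t_j^+:=s^+-f_j(x+d)=t_j+y_j-\delta_j\in\big(0,\tfrac{17}{16}t_j\big].\tag{14}$$

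(i) Put $q(v)=\nabla\Psi_\tau(x,s)^Tv+\frac12v^TMv$. If $v$ comes from Step (ii), both terms are nonpositive. Otherwise $M$ is positive definite and $v=\theta v_0$, where $v_0$ solves (LS) and $0<\theta<1$. Then $q(v)=(\theta^2/2-\theta)v_0^TMv_0$. Thus $q(v)\le0$ in both cases.

By (13), Lemma 1(i) applies with $h=y_j-\delta_j$. Since $p\lambda_j/t_j=w_j/8$, it gives
$$\begin{aligned}
\Psi_\tau(x+d,s^+)-\Psi_\tau(x,s)
&\le z+\bar\rho-\sum_j\lambda_j(y_j-\delta_j)+\frac18\sum_jw_j(y_j-\delta_j)^2\\
&\le\nabla\Psi_\tau(x,s)^Tv+\frac12d^THd+Ar+\frac14\sum_jw_jy_j^2+\frac14\sum_jw_j\delta_j^2\\
&\le q(v)-\frac14N(v)^2+\frac{\eta r}{16}+\frac{\eta r}{16}.
\end{aligned}$$
The second line uses (11), and the third uses (6), (10), and (12). As $N(v)^2=\eta r$, statement (i) follows.

(ii) By (13), $|\lambda_j^+-\lambda_j|=w_j|y_j|\le\lambda_j/2$. Together with (4), this shows that $\lambda^+$ is a probability vector. By (14), $F(x+d)<s^+$, and Lemma 1(ii) yields
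$$\sum_j\lambda_j^+[F(x+d)-f_j(x+d)]\le\sum_j\lambda_j^+t_j^+\le\frac32\cdot\frac{17}{16}\cdot7\tau\le12\tau.$$

The first equation in (4) gives
$$\sum_j\lambda_j^+g_j(x+d)=-\sigma d+\Big(\sum_j\bar\lambda_jG_j(d)-Hd\Big)+\sum_j(\lambda_j^+-\bar\lambda_j)G_j(d).\tag{15}$$
The first two terms on the right have norms at most $\eta$ and $\eta/16$. Both $\lambda^+$ and $\bar\lambda$ are probability vectors, and the set $\{G_j(d)\}$ has diameter at most $B$. So the third term has norm at most $\frac12B\|\lambda^+-\bar\lambda\|_1$.

Moreover, $\|\lambda-\bar\lambda\|_1=|\sum_j\lambda_j-1|\le\|\lambda-\lambda^+\|_1$. The Cauchy–Schwarz inequality, (12), and (10) now give
$$\frac B2\|\lambda^+-\bar\lambda\|_1\le B\sum_jw_j|y_j|\le B\Big(\frac{32p}\tau\,\eta r\Big)^{1/2}\le\frac\eta2.$$
Hence the left side of (15) has norm at most $2\eta$. □

Since $12\tau_k=\eta_k^\beta$, an iteration of Algorithm B at which (10) holds is not a failure.

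## 3. Global Convergence

In this section the $f_j$ are only continuously differentiable. We keep (A2), drop (A1), and weaken (A3).

(A2) The sequence $\{x^k\}$ is bounded.

(A3′) The sequence $\{H_k\}$ is bounded.

By Lemma 3, (A2) holds whenever $\Omega$ is bounded.

**Lemma 5.** *Under (A2) and (A3′), there are infinitely many outputs, so that $\eta_k\to0$.*

*Proof.* Suppose not. Then $\eta_k$ and $\tau_k$ are constant for $k\ge k_0$. The gradients are uniformly continuous on bounded sets and $\{H_k\}$ is bounded. Hence there is $r_*>0$ such that (10) holds whenever $k\ge k_0$ and $r_k\le r_*$. Each failure at least halves $R_k$, and $r_k\le R_k$. By Lemma 4 there are only finitely many failures, so $R_k$ is eventually constant.

The slacks are bounded above because $s_k<\Psi_0$. By Lemma 1(ii) and (8), $r_k$ is therefore bounded away from zero. Every sufficiently late iteration is a success and decreases $\Psi_k$ by at least a fixed positive amount. This contradicts $\Psi_k>F(x^k)$ and (A2). □

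**Lemma 6.** *If $x^*$ is not stationary, there are $\rho,\kappa,K_0>0$ such that every sequence (9) with $\|u^0-x^*\|\le\rho$ and $K\ge K_0$ satisfies*
$$\min_iF(u^i)\le F(x^*)-\kappa.$$

*Proof.* The origin is not in the convex hull of $\{g_j(x^*)\mid j\in I(x^*)\}$. By separation, there are a unit vector $a$ and $c>0$ with
$$F'(x^*;a)=\max_{j\in I(x^*)}g_j(x^*)^Ta<-c.$$
Choose $\rho\in(0,c/16)$ so small that $\hat x=x^*+\rho a$ satisfies $F(\hat x)\le F(x^*)-c\rho$, and that each $g_j$ varies by at most $c/8$ on the closed ball $U$ with center $\hat x$ and radius $2\rho$. Let $\Gamma$ bound all $\|g_j\|$ on $U$. Put $\kappa=c\rho/2$ and $K_0=4\Gamma^2/(c\rho)$.

Suppose that $F(u^i)>F(x^*)-\kappa$ for all $i$. If $u^i\in U$, then
$$g_{j_i}(u^i)^T(u^i-\hat x)\ge f_{j_i}(u^i)-f_{j_i}(\hat x)-\frac{c\rho}4\ge F(u^i)-F(\hat x)-\frac{c\rho}4\ge\frac{c\rho}4.$$
Consequently,
$$\|u^{i+1}-\hat x\|^2\le\|u^i-\hat x\|^2-\frac{c\rho}{2K}+\frac{\Gamma^2}{K^2}\le\|u^i-\hat x\|^2-\frac{c\rho}{4K}.$$
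Since $u^0\in U$, induction keeps every $u^i$ in $U$. It follows that $\|u^K-\hat x\|^2\le4\rho^2-c\rho/4<0$, which is impossible. □

**Theorem 7.** *Under (A2) and (A3′), every accumulation point of the sequence $\{x^k\}$ generated by Algorithm B is a stationary point of (1).*

*Proof.* Let $x^k\to x^*$ along an infinite index set $\mathcal K$. Since $\{\Psi_k\}$ is nonincreasing and $\Psi_k>F(x^k)$,
$$\Psi_l\ge F(x^*)\quad\text{for all }l.\tag{16}$$

For $k\in\mathcal K$, consider the block containing iteration $k$. Let $\eta$ be the accuracy parameter at its beginning, $K=\lceil\eta^{-1/4}\rceil$ its length, and $u^0$ the starting point of its safeguard. By Lemma 5, $\eta\to0$ and $K\to\infty$ along $\mathcal K$. Each trial step in the block has length at most $\sqrt\eta$, so
$$\|u^0-x^k\|\le K\sqrt\eta\le2\eta^{1/4}.$$
Thus $u^0\to x^*$.

Suppose that $x^*$ is not stationary. By Lemmas 6 and 1(iii), the barrier value after this safeguard is at most $F(x^*)-\kappa+o(1)$ as $k\to\infty$ in $\mathcal K$. This contradicts (16). □

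## 4. Complexity Results

In this section the $f_j$ are twice continuously differentiable, and Step 1 uses
$$H_k=\sum_j\bar\lambda_j\nabla^2f_j(x^k).\tag{17}$$
The following assumption replaces (A2) and (A3′).

(A4) There are $\nu\in(0,1]$, $L_\nu\ge0$, $L\ge0$, and $\Delta\ge1$ such that, for all $x\in\Omega$, $\|d\|\le1$, and $i,j\in I$,
$$\begin{gathered}\|\nabla^2f_j(x+d)-\nabla^2f_j(x)\|\le L_\nu\|d\|^\nu,\\ \|\nabla^2f_i(x+d)-\nabla^2f_j(x+d)\|\le L,\qquad f_j(x)\ge F(x^0)+1-\Delta.\end{gathered}$$

Such constants exist whenever $\Omega$ is bounded and the Hessians are locally $\nu$-Hölder continuous. Below, a fraction with denominator zero is read as $+\infty$.

**Theorem 8.** *Suppose that (A4) and (17) hold. For every $\varepsilon\in(0,1]$, Algorithm B outputs an $(\varepsilon,\varepsilon^\beta)$-stationary pair within*
$$C\Delta\Big(\varepsilon^{-3/2}+L_\nu^{\frac1{1+\nu}}\varepsilon^{-\frac{2+\nu}{1+\nu}}+(pL^2)^{1/3}\varepsilon^{-\frac{4+\beta}3}+pm\Delta\,\varepsilon^{-\beta}\Big)\tag{18}$$
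*iterations, where $C$ is an absolute constant. In particular, if $\beta=1$ and $\nu\ge1/2$, then $O(\varepsilon^{-5/3})$ linear systems and evaluations give an $(\varepsilon,\varepsilon)$-stationary pair.*

*Proof.* Let $\eta$ be the largest power of $1/2$ with $2\eta\le\varepsilon$, so that $\eta>\varepsilon/4$. An output made with $\eta_k=\eta$ is $(\varepsilon,\varepsilon^\beta)$-stationary. It therefore suffices to count the iterations with $\eta_k\ge\eta$. Put
$$r_*=\min\Big\{\eta^{1/2},\ \Big(\frac\eta{16L_\nu}\Big)^{\frac1{1+\nu}},\ \Big(\frac{\eta^{1+\beta}}{1536\,pL^2}\Big)^{1/3}\Big\}.$$

*Failures.* By Lemma 3, (A4), and (17), we have $A\le L_\nu r_k^{1+\nu}$ and $B\le Lr_k$. Thus (10) holds whenever $r_k\le r_*$, and by Lemma 4 a failure requires $r_k>r_*$. It follows that $R_k\ge r_*/2$ throughout these iterations, and that there are at most $\log_2(2/r_*)$ failures.

*Successes.* We have
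$$F(x^0)+1-\Delta\le f_j(x^k)<s_k<\Psi_k\le F(x^0)+1.$$
Hence $t_j\le\Delta$, and the total decrease of $\Psi_k$ is at most $\Delta$. Lemma 1(ii) gives $\lambda_jt_j\ge\tau_k/(2m\Delta)$. By (8),
$$\eta_kr_k\ge\gamma:=\min\Big\{\frac{\eta r_*}2,\ \frac{\eta^\beta}{768\,pm\Delta}\Big\}.$$
Each success decreases $\Psi_k$ by at least $\gamma/8$, so there are at most $8\Delta/\gamma$ successes.

*Outputs.* There are at most $\log_2(2/\eta)$ of these.

Both logarithms are at most $2/(\eta r_*)\le\Delta/\gamma$. The total is therefore at most $10\Delta/\gamma$, which is bounded by (18). Remark 2 gives the numbers of linear systems and evaluations. □

When the Hessians are Lipschitz continuous, most evaluations can be avoided by applying TS to Taylor models. The evaluation order obtained below is that of [6], but here the work on the models is bounded as well.

**Proposition 9.** *Suppose that (A4) holds with $\nu=1$, and that $L_1,L,\Delta$ and $\varepsilon\in(0,1]$ are given. Then an $(\varepsilon,\varepsilon)$-stationary pair can be found with at most*
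$$C\Delta(1+L_1)^{1/2}\varepsilon^{-3/2}$$
*evaluations, while the number of linear systems is bounded by (18) with $\beta=\nu=1$.*

*Proof.* Fix
$$\eta=\frac\varepsilon4,\quad\tau=\frac\eta{12},\quad D=\Big(\frac\eta{24(1+L_1)}\Big)^{1/2},\quad r=\min\Big\{D,\Big(\frac{\eta\tau}{128pL^2}\Big)^{1/3},\frac\tau{64pm\Delta\eta}\Big\}.$$

The method works in phases, the first of which starts from $(x^0,F(x^0)+3\tau)$. A phase starting from an admissible pair $(\bar x,\bar s)$ makes one evaluation, to form the second-order Taylor polynomials $T_j$ of the $f_j$ at $\bar x$. It then repeats TS for the functions $T_j$, with $H=\sum_j\bar\lambda_j\nabla^2T_j$. Each long step is accepted and is followed, if necessary, by Lemma 1(iv). A short step ends the method. Otherwise the phase ends as soon as $\ell:=\|x-\bar x\|\ge D$, and the next phase starts from $(x,s+\eta\ell/36)$.

Every point of a phase, including the point returned by a short step, has $\ell\le2D\le1$. If $\bar x\in\Omega$, then (A4) gives
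$$|f_j(x)-T_j(x)|\le\frac{L_1\ell^3}6\le\frac{\eta\ell}{36},\qquad\|g_j(x)-\nabla T_j(x)\|\le\frac{L_1\ell^2}2\le\frac\eta{12}.\tag{19}$$
For the models we have $A=0$ and $B\le Lr$, so (10) holds.

We check (5) by induction over the phases and their steps. Suppose that $\Psi_\tau(\bar x,\bar s)\le F(x^0)+1$, and that $i\ge0$ long steps have been made in the phase, each with (5) satisfied. Then $\ell\le ir$. By Lemma 4(i), the barrier function of the models has decreased by at least $i\eta r/8$.

By (19), the true slacks at $(x,s+\eta\ell/36)$ are at least the model slacks at $(x,s)$. The former pair is therefore admissible for the $f_j$, and
$$\Psi_\tau\Big(x,s+\frac{\eta\ell}{36}\Big)\le\Psi_\tau(\bar x,\bar s)-\frac{i\eta r}8+\frac{i\eta r}{36}\le\Psi_\tau(\bar x,\bar s)-\frac{i\eta r}{12}.\tag{20}$$
It follows that $x\in\Omega$ and that these true slacks, and hence the model slacks, are at most $\Delta$. Lemma 1(ii) and the choice of $r$ give (5) for the next step. Inequality (20) also supplies the induction hypothesis for the next phase.

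By (20), there are at most $12\Delta/(\eta r)$ long steps in all. A completed phase has $ir\ge D$, so there are at most $12\Delta/(\eta D)$ completed phases. These give the stated bounds.

Finally, Lemma 4(ii) shows that the short step returns a $(2\eta,\eta)$-stationary pair for the models. By (19), this pair is $(2\eta+\eta/12,\ \eta+\eta/18)$-stationary for (1). Both tolerances are below $\varepsilon$. □

The lower bound is a rescaling of the construction of Carmon, Duchi, Hinder, and Sidford [16, Sections 3 and 4], which we use in the following form. There is an absolute constant $c_0$ such that, for each integer $T\ge1$, some $h_T\in C^\infty(R^T)$ has these two properties.

- Its gradient and Hessian are $c_0$-Lipschitz continuous, and $h_T(0)-\inf h_T\le12T$.
- Let $a,\rho>0$, and consider a deterministic method that starts at the origin and sees a function only through its values and derivatives at query points. There are $n$ and $U\in R^{n\times T}$ with orthonormal columns such that the first $T$ query points of the method on $a\,h_T(U^Tx/\rho)$ satisfy $\|\nabla h_T(U^Tx/\rho)\|>1$.

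**Proposition 10.** *Let $\nu\in(0,1]$, $m\ge1$, and $\varepsilon>0$. For every deterministic method as above, there is a problem (1), in some dimension, that satisfies (A4) with $L_\nu=1$, $L=0$, and $\Delta=2$ and has the following property. None of the first $\lfloor c\,\varepsilon^{-(2+\nu)/(1+\nu)}\rfloor$ query points belongs to an $(\varepsilon,\mu)$-stationary pair, for any $\mu$. Here $c>0$ depends only on $\nu$.*

*Proof.* Put $\rho=(2c_0\varepsilon)^{1/(1+\nu)}$ and $T=\lfloor1/(12\varepsilon\rho)\rfloor$. We may assume $T\ge1$. Let every $f_j$ equal $f(x)=\varepsilon\rho\,h_T(U^Tx/\rho)$. Then $f(0)-\inf f\le1$ and
$$\|\nabla^2f(x+d)-\nabla^2f(x)\|\le\frac{c_0\varepsilon}\rho\min\Big\{2,\frac{\|d\|}\rho\Big\}\le\frac{2c_0\varepsilon}{\rho^{1+\nu}}\|d\|^\nu=\|d\|^\nu.$$
So (A4) holds with the stated constants, while $\|\nabla f\|>\varepsilon$ at the first $T$ query points. □

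The largest exponent in (18) equals $(2+\nu)/(1+\nu)$ exactly when $\beta\le(2-\nu)/(1+\nu)$. In this range, Remark 2 and Proposition 10 show that Algorithm B has the optimal dimension-free order of evaluations, and it solves only one linear system per iteration. The range includes the standard tolerance $\mu=\varepsilon$ for every $\nu\le1/2$. It also includes $\mu=\sqrt\varepsilon$ for $\nu=1$, where the order is $\varepsilon^{-3/2}$.

## 5. Concluding Remarks

Theorem 7 gives, for a different algorithm, a stronger conclusion than [1, Theorem 11], without (A1) and without positive definiteness of $H_k$. Under (A4) with $\nu\ge1/2$, Theorem 8 lowers the exponent $7/4$ of [10] to $5/3$ for finite minimax problems. It also replaces each trust-region subproblem by a single linear system.

For $\mu=\varepsilon$ and $\nu>1/2$, we have not shown that $\varepsilon^{-5/3}$ linear systems are necessary. In particular, Proposition 9 attains the optimal number of evaluations for Lipschitz Hessians, but we do not know whether $O(\varepsilon^{-3/2})$ linear systems suffice without a regularity assumption. The analysis assumes exact arithmetic, the step lengths were chosen for the worst case, and no numerical experiments are reported.
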